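# The Critical Rate for Asynchronous Sampling of Bandlimited Pulse-Modulated Sources with Discrete-Continuous Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been conjectured that asynchronous samples of a cyclostationary source represent the analog source for the purpose of compression, whatever the sampling rate and offset. We study an operational form of this question for pulse-amplitude modulated sources with an arbitrary bandlimited pulse of bounded spectrum. A fraction $\gamma$ of the symbols take independent values from a non-atomic law, and the others come from a finite constellation. The positions of the continuous symbols and the constellation points may form any stationary process with a trivial remote past. Let $\rho$ be the number of linear degrees of freedom per symbol that survive aliasing. If $\gamma<\rho$, we prove that asynchronous uniform samples determine all the symbols at almost every offset, and that encoding the samples attains the analog rate-distortion function (RDF) at every offset and every positive distortion. If $\gamma>\rho$ and the continuous law has finite differential entropy, recovery fails at almost every offset. For absolutely continuous laws, the RDF of the samples grows as $\frac12\min\{\gamma,\rho\}\log(1/D)$ bits per symbol. In particular, for raised-cosine pulses, $\gamma<1$ and finite differential entropy, the critical sampling rate is $\gamma$ times the symbol rate. An ordinary uniform sampler thus reaches the Rényi-dimension limit of compressed sensing for these sources.

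## I. Introduction

A transmitter that emits one pulse every $T$ seconds produces a cyclostationary waveform. A relay or a recorder samples this waveform every $T_s$ seconds with its own clock. Sampling is called *synchronous* when $T/T_s$ is rational, and *asynchronous* otherwise.

The rate-distortion function (RDF) of Gaussian cyclostationary processes was found in [2]. Abakasanga, Shlezinger and Dabora [1] treated asynchronous sampling for memoryless Gaussian samples at low distortion, and Tan, Dabora and Poor [3], [4] added finite memory. On numerical evidence, [1, Sec. V-B] conjectured that the asynchronous RDF represents the RDF of the analog source, with no dependence on the sampling rate or offset. Analog-to-digital compression [5] gives this question an operational meaning: can an encoder that sees only the samples describe the waveform as efficiently as one that sees the waveform itself?

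For Gaussian sources the answer is limited by linear degrees of freedom. Communication signals, however, are often far from Gaussian, since many of their symbols are idle or lie in a finite constellation. Wu and Verdú [6], [7] showed that independent symbols with a discrete-continuous law can be recovered from linear measurements at any rate above their Rényi information dimension. This limit has been reached with random or specially designed matrices [6]–[9], and extended to mixing processes [10]. A uniform sampler offers no such freedom. Its matrix is fixed by the pulse and by two numbers, the rate and the offset. The related deterministic sampling theorems use a suitable kernel and a local bound on the number of pulses [11], or require at least one sample per symbol [12].

In this work we show that, for bandlimited pulses, an asynchronous uniform sampler nevertheless reaches the Wu–Verdú limit. Above this rate, the operational form of the conjecture holds at every distortion. Below it, for the usual pulses and continuous laws of finite differential entropy, it fails. We also find the high-resolution growth of the RDF of the samples. Related dimension formulas were known for stationary Gaussian processes [15] and for finite linear maps of discrete-continuous vectors [16]. Our main tool is a one-sided uniqueness theorem that holds for every bandlimited pulse with bounded spectrum.

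Section II collects definitions. Section III presents the model and the uniqueness theorem. Section IV states and discusses the main results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Background

### A. Notations

We write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\hat b(f)=\sum_n b_ne(-nf)$. Logarithms are to base 2. Intervals of symbol indices contain only integers. For a sequence $a$, we let $a^{(N)}=(a_0,\dots,a_{N-1})$, padded with zeros when needed.

A stationary process $Z$ is *regular* if $\bigcap_r\sigma(Z_n:n<-r)$ is trivial. Independent and identically distributed (IID) processes are regular, as are irreducible aperiodic finite Markov chains. Regularity is preserved under symbolwise maps and under pairing of independent processes, and it implies ergodicity. A stationary random set $\mathcal S\subset\mathbb Z$ is regular if its indicator is. Its density is $\Pr(0\in\mathcal S)$.

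### B. Rate-Distortion Functions and Information Dimension

We use fixed-length codes and mean squared error, as in [1]. A pair $(R,D)$ is achievable if, for every $\eta>0$ and all large blocklengths, some code has rate at most $R+\eta$ and distortion at most $D+\eta$. An RDF is the infimum of the achievable rates, and is $\infty$ if there are none. For a waveform $X(t)$ sampled with offset $\psi$, we consider three RDFs:

- $R_\psi(D)$ is the RDF of the sample sequence, in bits per sample. This is the quantity studied in [1].
- $R^{\rm an}(D)$ is the analog RDF. The encoder sees $X$ on $[0,N)$, and the distortion is $\frac1N\int_0^N\mathbb E(X-\hat X)^2dt$.
- $R^{\rm adx}_\psi(D)$ is defined like $R^{\rm an}(D)$, except that the encoder sees only the samples taken in $[0,N)$.

Clearly $R^{\rm adx}_\psi\ge R^{\rm an}$.

The *information dimension* of a random variable $U$ is $\lim_{\delta\to0}H(\lfloor U/\delta\rfloor)/\log(1/\delta)$, when this limit exists. For a finite-variance mixture of a discrete law and an absolutely continuous law, it equals the weight of the latter [13].

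## III. Problem Formulation and Auxiliary Results

### A. Source Model

We normalize $T=1$ and put $\alpha=T/T_s$. The source and its samples are
$$X(t)=\sum_{n\in\mathbb Z}A_n\,g(t-n),\qquad Y_i=X\Big(\frac{i+\psi}{\alpha}\Big),\quad i\in\mathbb Z,$$
where $\psi\in[0,1)$ is identified with a point of $\mathbb T$. The pulse $g(t)=\int\hat g(f)e(ft)df$ is real, and $\hat g$ is bounded and vanishes outside $[-B,B]$. The pulse, the symbol law, $\alpha$ and $\psi$ are known.

The symbols are built from two independent processes:

- The *labels* $V_n$ form a regular stationary process with values in $\mathcal A\cup\{*\}$, where $\mathcal A\subset\mathbb R$ is finite.
- The *amplitudes* $U_n$ are IID with a non-atomic law $\nu$ of finite variance $v$.

We set $A_n=U_n$ if $V_n=*$, and $A_n=V_n$ otherwise. The *active set* is $\mathcal S=\{n:V_n=*\}$, and $\gamma$ is its density. For convergence of the series, we assume either that $g$ is integrable, or that the symbols have zero mean and a bounded power spectral density.

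The model includes Markov-coded digital streams ($\gamma=0$), sparse or bursty signals ($\mathcal A=\{0\}$), and Gaussian symbols. If the labels are IID and $\nu$ is absolutely continuous, then $\gamma$ is the information dimension of a symbol.

Let $\mathrm{mmse}_\psi(\sigma)$ be the limit superior, as $N\to\infty$, of the minimum mean squared error (MMSE) per symbol in estimating $A^{(N)}$ from the samples taken in $[0,N)$. Here each sample is observed in independent Gaussian noise of variance $\sigma^2\ge0$.

### B. The Aliasing Rank

Define the sampling operator on $\ell^2(\mathbb Z)$ by $(\mathsf P_\psi b)_i=\sum_nb_ng((i+\psi)/\alpha-n)$. Parseval's identity gives
$$\|\mathsf P_\psi b\|^2=\alpha\int_0^\alpha\Big|\sum_{j\in\mathbb Z}e(j\psi)\,\hat g(f+j\alpha)\,\hat b(f+j\alpha)\Big|^2df. \tag{1}$$
Hence $\mathsf M=\mathsf P_\psi^*\mathsf P_\psi$ is bounded and norm-continuous in $\psi\in\mathbb T$. We write $\mathsf M_I$ for its principal submatrix on $I$, and $\mathcal K_\psi=\ker\mathsf P_\psi$. A vector lies in $\mathcal K_\psi$ exactly when the sum in (1) vanishes for almost every $f\in\mathbb R$. Moving the time origin to $n$ replaces $\psi$ by $\psi-n\alpha$.

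Define
$$\mathsf G_k(f)=\big(\hat g(f+l+j\alpha)\big)_{l\in\mathbb Z,\ 0\le j<k},\qquad r_k=\int_0^1\operatorname{rank}\mathsf G_k(f)\,df.$$
The sequence $r_k$ is subadditive. The *aliasing rank* is
$$\rho=\lim_{k\to\infty}\frac{r_k}{k}=\inf_k\frac{r_k}{k}.$$
It depends only on $g$ and $\alpha$.

**Lemma 1.** *We have $\rho\le\min\{1,\alpha\}$. Equality holds if*
$$|\hat g(f)|>\sum_{l\ne0}|\hat g(f+l)|\quad\text{for almost every }|f|<\tfrac12. \tag{2}$$
*If $\alpha$ is irrational, then for every $\psi$ and every $\eta>0$, the matrix $\mathsf M_{[0,N)}$ has at most $(\rho+o(1))N$ eigenvalues above $\eta$.*

*Proof:* See Appendix A. ∎

Condition (2) holds for the sinc pulse, and for raised-cosine and root-raised-cosine pulses of any roll-off.

### C. A One-Sided Uniqueness Theorem

The next theorem says that a finite-energy signal with a sparse past cannot vanish at all sampling instants, even when its future is unrestricted.

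**Theorem 1.** *Let $\alpha>0$, and let $\mathcal S$ be any regular stationary random set of density $\gamma<\rho$. There is a set $\mathcal J\subset\mathbb T$ of at most $4B/(\rho-\gamma)$ points with the following property. Let $\lambda$ be a probability measure on $\mathbb T$ that is invariant under rotation by $\alpha$ and has $\lambda(\mathcal J)=0$. Then, for $\lambda$-almost every $\psi$ and almost every $\mathcal S$, no nonzero vector of $\mathcal K_\psi$ is supported in $\mathcal S\cup[n,\infty)$ for any $n$.*

*Proof:* The details are in Appendix B. A zero-one law attaches any failure to a deterministic set $\mathcal J$ of offsets. Null vectors at $k$ offsets in $\mathcal J$ lift to null vectors of a single time-invariant filter with $k$ inputs. A prediction argument shows that this filter has average rank at most $k\gamma$, whereas its average rank is at least $k\rho-4B$. ∎

## IV. Rate-Distortion Characterization for Sampled Pulse-Modulated Sources

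### A. Main Results

Both theorems concern the model of Section III-A.

**Theorem 2.**

*(a) Let $\alpha$ be irrational and $\gamma<\rho$. For almost every $\psi$, the samples determine all the symbols almost surely. For every $\psi$,*
$$\lim_{\sigma\to0}\mathrm{mmse}_\psi(\sigma)=0\qquad\text{and}\qquad R^{\rm adx}_\psi(D)=R^{\rm an}(D)\quad\text{for all }D>0.$$

*(b) Let $\alpha$ be irrational and $\gamma>\rho$, and let $\nu$ have a density with finite differential entropy. There is $c>0$ such that $\mathrm{mmse}_\psi(\sigma)\ge c$ for all $\psi$ and all $\sigma>0$, and $\mathrm{mmse}_\psi(0)\ge c$ for almost every $\psi$. If also $\sum_l|\hat g(f+l)|^2$ is bounded away from zero, then for almost every $\psi$ we have $R^{\rm adx}_\psi(D)=\infty$ for all small $D$.*

*(c) Let $\alpha$ be rational and $\gamma<\rho$. All conclusions of (a) hold for every $\psi$ outside at most $4B/(\rho-\gamma)$ orbits of the rotation by $\alpha$.*

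*Proof:* The details are in Appendix D. For (a) and (c), we draw two symbol sequences independently given the samples. Using Theorem 1, we show in turn that they share their active set, their labels and their active amplitudes. Part (b) is an entropy comparison based on Lemma 1. ∎

**Theorem 3.** *Let $\alpha$ be irrational, and let $\nu$ have information dimension $d$. For every $\psi$,*
$$d\min\{\gamma,\rho\}\le\liminf_{D\to0}\frac{\alpha R_\psi(D)}{\frac12\log(1/D)}\le\limsup_{D\to0}\frac{\alpha R_\psi(D)}{\frac12\log(1/D)}\le\min\{\gamma d,\rho\}.$$
*In particular, the limit exists and equals $\min\{\gamma d,\rho\}$ if $\nu$ is absolutely continuous or if $\gamma\le\rho$.*

*Proof:* See Appendix E. ∎

Combining these theorems with Lemma 1 and restoring the units gives the following.

**Corollary 1.** *Let $g$ be a sinc, raised-cosine or root-raised-cosine pulse. Let $\gamma<1$, let $\nu$ have a density with finite differential entropy, and let $T/T_s$ be irrational.*

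- *If $1/T_s>\gamma/T$, encoding the samples attains the analog RDF at every offset and every positive distortion.*
- *If $1/T_s<\gamma/T$, then at almost every offset no bit rate achieves sufficiently small distortions.*

*In both cases, at every offset,*
$$R_\psi(D)=\tfrac12\min\{\gamma T_s/T,\,1\}\log(1/D)+o(\log(1/D)).$$

### B. Discussion and Relationship with Earlier Work

Theorem 2(a) gives the independence of sampling rate and offset anticipated in [1], and Theorem 2(b) shows where it ends. The conjecture in [1] was stated informally and for a different source model. Our results concern its operational form for the sources of Section III-A.

In contrast with [6]–[9], the measurement matrix is neither random nor designed. The sampler need not know the constellation, the amplitude law or the memory of the labels. A linear time-invariant front end can be absorbed into $g$, provided the resulting pulse satisfies the assumptions.

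The proofs adapt several known ideas:

- The matrix $\mathsf G_k$ is a section of the pre-Gramian in Ron–Shen duality [17].
- Bounding the number of bad parameters by combining them in one determinant resembles the folded Wronskian argument of [18].
- Lemma 3 below is a decision-feedback argument, related to Szegő's theorem on finite-valued sequences with a spectral gap; see [19].
- The passage from zero entropy to exact recovery follows Furstenberg's use of disjointness in filtering [20].

To our knowledge, Theorem 1 and the resulting threshold are new.

The results have three limits. We do not decide recovery at $\gamma=\rho$. For singular $\nu$, the condition $\gamma<\rho$ is sufficient, but we do not claim that it is necessary. Finally, the decoder is the conditional mean, and we give no bound on its complexity or on the speed at which its error vanishes with the noise.

## V. Examples

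### A. Sampling Far Below the Symbol Rate

Take a raised-cosine pulse with roll-off $0.25$. Let one tenth of the symbols be Gaussian and the rest binary. The Nyquist rate is $1.25/T$, while the critical rate is $0.1/T$. The interval $T_s=3\pi T$ is almost twelve Nyquist intervals, yet it attains the analog RDF. The interval $T_s=\sqrt{101}\,T$ leaves a positive distortion floor at almost every offset.

### B. Synchronous Versus Asynchronous Sampling

Keep the same pulse and Gaussian amplitudes, with IID labels and $\gamma=0.4$. For $T_s=2T$ and zero offset, the samples are the even-indexed symbols. The other symbols are lost, and $R_0(D)\sim0.2\log(1/D)$ by [14].

For irrational $T_s/T$ near 2, the symbols are recovered, and $R_\psi(D)\sim0.2\,(T_s/T)\log(1/D)$. An arbitrarily small change of the clock therefore nearly doubles the high-resolution RDF. The jumps observed in [1] thus become unbounded as $D\to0$, and the exceptional offsets in Theorem 2(c) do occur.

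### C. Time-Limited Pulses

The band limitation cannot simply be dropped. Let $g$ be continuous with compact support. Let the labels be IID with $\gamma>0$, let $\nu$ be Gaussian, and let $\alpha<1$.

A run of $L$ active symbols affects at most $\alpha L+O(1)$ samples, which is less than $L$ for large $L$. Some unit vector supported on the run is then a null vector. Given the labels, the component of the amplitudes along this vector is independent of the samples. Such runs have positive frequency, so the MMSE is positive however small $\gamma$ is.

## VI. Conclusions

For bandlimited pulse modulation with regular labels and amplitudes of finite differential entropy, asynchronous uniform sampling has a sharp threshold at $\gamma=\rho$. When $\gamma<\rho$, the samples are as good as the waveform for lossy compression. Synchronous sampling has the same guarantee outside finitely many offsets. It remains open whether the threshold for singular amplitudes is $\gamma d=\rho$, and whether an efficient decoder can reach the threshold.

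## Appendix A: Proof of Lemma 1

The matrix $\mathsf G_k(f)$ has $k$ columns. Its nonzero rows have $f+l\in[-B-(k-1)\alpha,B]$. Hence $r_k\le\min\{k,(k-1)\alpha+2B\}$, and $\rho\le\min\{1,\alpha\}$.

Assume (2). For almost every $f$, each column $j$ has a unique row $l(j)$ with $|f+l(j)+j\alpha|<\frac12$, and this entry strictly dominates the rest of the column. The map $j\mapsto l(j)$ takes at least $(k-1)\min\{1,\alpha\}$ values. Choosing one column for each value gives a strictly diagonally dominant square submatrix, which is invertible. Thus $\rho=\min\{1,\alpha\}$.

For the last claim, let $\Pi^+$ be the orthogonal projection of $\ell^2(\mathbb Z;\mathbb C^k)$ onto $\{c:\mathsf G_k(f)\hat c(f)=0\text{ a.e.}\}$. Define an isometry $\mathsf L_\psi:\ell^2(\mathbb Z)\to\ell^2(\mathbb Z;\mathbb C^k)$ by
$$(\mathsf L_\psi b)_j(n)=k^{-1/2}e\big(j(\psi-n\alpha)\big)b_n,\qquad 0\le j<k. \tag{3}$$
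For $b=\mathsf L_\psi^*c$, the sum in (1) equals
$$k^{-1/2}\sum_{u\in\mathbb Z}e(u\psi)\sum_{j=0}^{k-1}\hat g(f+u\alpha+j\alpha)\,\hat c_j(f+u\alpha).$$
This vanishes when $c$ is in the range of $\Pi^+$. So $\mathsf L_\psi^*\Pi^+\mathsf L_\psi$ is a positive contraction with range in $\mathcal K_\psi$. It is therefore dominated by the projection onto $\mathcal K_\psi$, and hence by $(\mathsf I+\mathsf M/\varepsilon)^{-1}$ for every $\varepsilon>0$. Averaging the $(0,0)$ entries over $\psi$ gives
$$\int_{\mathbb T}\big[(\mathsf I+\mathsf M/\varepsilon)^{-1}\big]_{00}\,d\psi\ge\frac1k\operatorname{Tr}\Pi^+(0,0)=1-\frac{r_k}{k}.$$
Letting $k\to\infty$, the left side is at least $1-\rho$.

Put
$$q_\varepsilon(b)=\|b\|^2+\|\mathsf P_\psi b\|^2/\varepsilon.$$
For $n\in I$ we have
$$\big[(\mathsf I+\mathsf M_I/\varepsilon)^{-1}\big]_{nn}=\sup\{|b_n|^2:\ q_\varepsilon(b)\le1,\ \operatorname{supp}b\subset I\}. \tag{4}$$
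This quantity increases with $I$. For $I=[n-r,n+r]$ it is a continuous function of $\psi-n\alpha$, and as $r\to\infty$ it increases to its value for $I=\mathbb Z$. Weyl's equidistribution theorem and monotone convergence give, for every $\psi$,
$$\liminf_{N\to\infty}\frac1N\operatorname{Tr}(\mathsf I+\mathsf M_{[0,N)}/\varepsilon)^{-1}\ge1-\rho.$$
If $s$ eigenvalues exceed $\eta$, this trace is at most $N-s\eta/(\eta+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

**Step 1: The exceptional offsets.** Let $E_r(\psi)$ be the event that some $b\in\mathcal K_\psi$ satisfies
$$b_0\ne0,\qquad\operatorname{supp}b\subset\big(\mathcal S\cap(-\infty,-r)\big)\cup[0,\infty).$$
By weak compactness, this happens exactly when (4), with this support set and $n=0$, has a positive limit as $\varepsilon\to0$. So the event is jointly measurable in $(\psi,\mathcal S)$.

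The events $E_r(\psi)$ decrease in $r$, and $E_r(\psi)$ depends only on $\mathcal S\cap(-\infty,-r)$. By regularity, their intersection has probability 0 or 1. Let $\mathcal J$ be the set of $\psi$ for which it has probability 1.

**Step 2: The size of $\mathcal J$.** Let $\psi_1,\dots,\psi_k\in\mathcal J$ be distinct. Let $\mathsf G^\circ_k(f)$ consist of the rows of $\mathsf G_k(f)$ with
$$B-k\alpha<f+l<\alpha-B.$$
In these rows, $\hat g(f+l+j\alpha)=0$ for every integer $j\notin[0,k)$. The omitted nonzero rows have $f+l$ in two intervals, each of length at most $2B$. Therefore
$$r_k^\circ:=\int_0^1\operatorname{rank}\mathsf G_k^\circ(f)\,df\ge r_k-4B\ge k\rho-4B. \tag{5}$$

Let
$$\mathcal H=\{c\in\ell^2(\mathbb Z;\mathbb C^k):\mathsf G_k^\circ(f)\hat c(f)=0\text{ a.e.}\}.$$
This space is shift-invariant and does not depend on an offset. Its orthogonal projection $\Pi$ is the convolution whose symbol $\Pi(f)$ projects onto $\ker\mathsf G^\circ_k(f)$.

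If $b\in\mathcal K_\psi$, then $c=\mathsf L_\psi b$ has $\hat c_j(f)=k^{-1/2}e(j\psi)\hat b(f+j\alpha)$. By (1), $c\in\mathcal H$. Moreover, $c$ has the same support as $b$, and $c(0)=k^{-1/2}b_0\,(e(j\psi))_{0\le j<k}$.

The vectors $(e(j\psi_i))_j$, $1\le i\le k$, form an invertible Vandermonde matrix. So the following holds almost surely for $n=0$:

> (F) The values $c(n)$ of those $c\in\mathcal H$ that vanish on $(-\infty,n)\setminus\mathcal S$ fill $\mathbb C^k$.

By stationarity of $\mathcal S$ and shift invariance of $\mathcal H$, property (F) holds almost surely for all $n$.

Let $\xi_n$ be a stationary proper Gaussian process in $\mathbb C^k$ with covariance $\Pi$. For fixed $\mathcal S$, let $\Sigma_n$ be the conditional covariance of $\xi_n$ given $\{\xi_m:m<n,\ m\notin\mathcal S\}$.

We claim that (F) makes $\Sigma_n$ positive definite. If $a^*\Sigma_na=0$, then $\Pi(a\delta_n)$ lies in the closed span of the vectors $\Pi(a'\delta_m)$ with $m<n$, $m\notin\mathcal S$ and $a'\in\mathbb C^k$. Every $c$ in (F) is orthogonal to these vectors, so $a^*c(n)=0$. Hence $a=0$.

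Let $\Pi_I$ be the covariance of $(\xi_n)_{n\in I}$. For $s>0$, the chain rule for Gaussian entropies gives
$$\log\det(\mathsf I+s\Pi_{[0,N)})\ge\log\det(\mathsf I+s\Pi_{[0,N)\setminus\mathcal S})\ge\sum_{n\in[0,N)\setminus\mathcal S}\log\det(\mathsf I+s\Sigma_n).$$
The block Szegő theorem [21] states that $1/N$ times the left side tends to
$$\int_0^1\log\det(\mathsf I+s\Pi(f))\,df=(k-r_k^\circ)\log(1+s).$$
Taking expectations over $\mathcal S$ yields
$$(k-r_k^\circ)\log(1+s)\ge\mathbb E\big[1_{\{0\notin\mathcal S\}}\log\det(\mathsf I+s\Sigma_0)\big].$$
Divide by $\log s$ and let $s\to\infty$. Fatou's lemma gives $k-r_k^\circ\ge k(1-\gamma)$. With (5), this yields $k\le4B/(\rho-\gamma)$.

**Step 3: Uniqueness.** Let $\psi\sim\lambda$ be independent of $\mathcal S$. Let $\mathcal W$ be the space of vectors in $\mathcal K_\psi$ supported in $\mathcal S\cup[0,\infty)$. Let $d_r$ be the dimension of its restriction to $[0,r)$.

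The increment $d_{n+1}-d_n$ equals 1 if some $b\in\mathcal W$ vanishes on $[0,n)$ and has $b_n\ne0$. Otherwise it equals 0. After a shift by $n$, this is the event $E_n(\psi-n\alpha)$ for the set $\mathcal S-n$. Consequently
$$\mathbb E\,d_r/r\to\lambda(\mathcal J)=0. \tag{6}$$

Call a site $n\notin\mathcal S$ *free* if some $b\in\mathcal K_\psi$ supported in $\mathcal S\cup[n,\infty)$ has $b_n\ne0$. The vectors belonging to the free sites in $[0,r)$ lie in $\mathcal W$, and their values at these sites form an invertible triangular matrix. Thus $r\Pr(0\text{ is free})\le\mathbb E\,d_r$, and by (6) there are almost surely no free sites.

If some $b\in\mathcal W$ had a nonzero entry outside $\mathcal S$, the first such site would be free. Hence $\mathcal W=\mathcal K_\psi\cap\ell^2(\mathcal S)$.

Let $\mathsf Q$ be the orthogonal projection onto this last space. Its diagonal is a stationary sequence. Its compression to $[0,r)$ is a positive contraction of rank $d_r$, so $r\,\mathbb E\,\mathsf Q_{00}\le\mathbb E\,d_r$. By (6), $\mathsf Q=0$, and so $\mathcal W=\{0\}$ almost surely. Stationarity gives the claim for every $n$. ∎

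## Appendix C: Finite-Block Lemmas

Fix an offset $\psi_0$, and let $\lambda$ be the uniform measure on the closure of its orbit. For irrational $\alpha$, this is Lebesgue measure. Averages of a continuous function along the orbit converge to its $\lambda$-integral. For a bounded upper semicontinuous function, their limit superior is at most the integral.

**Truncation.** Take $p=1$ under the first convergence assumption of Section III-A, and $p=2$ under the second. For every $I\subset\mathbb Z$,
$$\mathbb E\Big|\sum_{n\in I}A_ng(t-n)\Big|^2\le\text{const}\cdot\sum_{n\in I}|g(t-n)|^p.$$
Since $g=g*\chi$ for a Schwartz function $\chi$, the numbers $w_m=\sup_{[m,m+1]}|g|^p$ are summable. It follows that $X$ is mean-square continuous.

Let $Y^{[N]}$ denote the samples taken in $[0,N)$, padded with zeros. Summing the bound over pairs $(t,n)$ with exactly one member in $[0,N)$ gives
$$\mathbb E\|Y^{[N]}-\mathsf P_\psi A^{(N)}\|^2=O\Big(\sum_m\min\{N,|m|+1\}\,w_m\Big)=o(N), \tag{7}$$
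uniformly in $\psi$. In the same way,
$$\mathbb E\Big\|X1_{[0,N)}-\sum_{n=0}^{N-1}A_ng(\cdot-n)\Big\|^2_{L^2(\mathbb R)}=o(N). \tag{8}$$

**Admissible sets.** Call a stationary random set *admissible* if it satisfies the conclusion of Theorem 1 for $\lambda$. A jointly stationary subset of an admissible set is admissible. For an admissible set $\mathcal S$, define
$$m_\varepsilon[n]=\sup\{|b_n|^2:\ q_\varepsilon(b)\le1,\ \operatorname{supp}b\subset\mathcal S\cup[n,\infty)\},\qquad\mu(\varepsilon)=\int\mathbb E\,m_\varepsilon[0]\,d\lambda.$$
As $\varepsilon\to0$, weak limits of the competing vectors lie in $\mathcal K_\psi$ and obey the support restriction, so they vanish. Hence $\mu(\varepsilon)\to0$ by dominated convergence.

By (1), $m_\varepsilon[0]$ is continuous in $\psi$, uniformly in $\mathcal S$. Therefore
$$\mathbb E\sum_{n=0}^{N-1}m_\varepsilon[n]=(\mu(\varepsilon)+o(1))N, \tag{9}$$
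both for $\psi=\psi_0$ and for an independent $\psi\sim\lambda$.

**Lemma 2.** *For $I\subset\mathcal S\cap[0,N)$, the matrix $\mathsf M_I$ has at most $2\sum_{n=0}^{N-1}m_\varepsilon[n]$ eigenvalues in $[0,\varepsilon]$.*

*Proof:* Each such eigenvalue contributes at least $\frac12$ to $\operatorname{Tr}(\mathsf I+\mathsf M_I/\varepsilon)^{-1}$. By (4), the $n$th diagonal entry of this inverse is at most $m_\varepsilon[n]$. ∎

**Lemma 3.** *Let $\mathcal S$ be admissible and independent of $\psi\sim\lambda$. Let $C$ be a real stationary square-integrable process on the same probability space. Suppose that $C_n$ lies in a fixed finite set $\Delta$ whenever $n\notin\mathcal S$, and that $\mathbb E\|\mathsf P_\psi C^{(N)}\|^2=o(N)$. Then*
$$H\big((C_n)_{n\in[0,N)\setminus\mathcal S}\ \big|\ \psi,\ \mathcal S\cap[0,N)\big)=o(N).$$

*Proof:* Consider a Gaussian vector with inverse covariance $\mathsf I+\mathsf M_{[0,N)}/\varepsilon$. For $n\notin\mathcal S$, let $\ell_n$ be the optimal linear predictor of its $n$th coordinate from the earlier coordinates outside $\mathcal S$. By (4), the prediction variance is at most $m_\varepsilon[n]$.

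The quadratic form of the marginal on $[0,N)\setminus\mathcal S$ is the minimum of $q_\varepsilon$ over the other coordinates. Expanding it in innovations gives
$$\sum_{n\in[0,N)\setminus\mathcal S}\frac{(C_n-\ell_n(C))^2}{m_\varepsilon[n]}\le q_\varepsilon(C^{(N)}).$$
Let the points of $\Delta$ be at least $2\delta$ apart. Rounding $\ell_n(C)$ to $\Delta$ returns $C_n$ unless $|C_n-\ell_n(C)|\ge\delta$. By Cauchy–Schwarz and (9), the expected fraction of errors is at most
$$\delta^{-1}\big(\mu(\varepsilon)\,\mathbb E\,C_0^2\big)^{1/2}+o(1).$$
Apply the chain rule and Fano's inequality, and let $\varepsilon\to0$. ∎

**Lemma 4.** *For all $c,K>0$ there is $s>0$ such that, for every $N$, every subspace $E\subset\mathbb R^N$ of dimension at least $cN$, and every $y\in E$,*
$$\Pr\big(\|\mathrm{Proj}_EU^{(N)}-y\|^2\le N/s\big)\le2^{-KN}.$$

*Proof:* Let the rows of $\mathsf Q$ be an orthonormal basis of $E$. By the Cauchy–Binet formula, some maximal square submatrix $\mathsf Q_I$ has $\det(\mathsf Q_I)^2\ge2^{-N}$. Write $\mathsf Q_I=\mathsf O\mathsf R$, with $\mathsf O$ orthogonal and $\mathsf R$ triangular. All $\mathsf R_{ii}^2\le1$, so at least $cN/2$ of them are at least $2^{-2/c}$.

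Put $\varphi(s)=\sup_x\mathbb E\exp(-s(U_0-x)^2)$. Since $\nu$ has no atoms, $\varphi(s)\to0$ as $s\to\infty$. Condition on the coordinates outside $I$ and integrate the others in triangular order. This gives
$$\mathbb E\exp\big(-s\|\mathrm{Proj}_EU^{(N)}-y\|^2\big)\le\varphi(2^{-2/c}s)^{cN/2}.$$
By Markov's inequality, the probability in question is at most $\exp(N)$ times this bound. Now take $s$ large. ∎

The next lemma is a form of Pinsker's independence theorem; compare [20].

**Lemma 5.** *Let $(Z,Z')$ be stationary, with $Z$ finite-valued and regular. If $I(Z^{(N)};Z'^{(N)})=o(N)$, then $Z$ and $Z'$ are independent.*

*Proof:* Take $j$ blocks of length $m$ at spacing $L>m$. The chain rule gives
$$I(Z^{(jL)};Z'^{(jL)})\ge j\big[H(Z^{(m)}\mid Z_n,\ n<m-L)-H(Z^{(m)}\mid Z'^{(m)})\big].$$
Let $j\to\infty$, and then $L\to\infty$. By regularity, $H(Z^{(m)})\le H(Z^{(m)}\mid Z'^{(m)})$ for every $m$. ∎

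**Lemma 6.** *Let $u(\psi)$ be the MMSE of $A_0$ given all noiseless samples at offset $\psi$, and let $\bar u=\int u\,d\lambda$. Then $\lim_{\sigma\to0}\mathrm{mmse}_{\psi_0}(\sigma)\le\bar u$. If $\alpha$ is irrational, then also $\mathrm{mmse}_\psi(0)\ge\bar u$ for almost every $\psi$.*

*Proof:* Let $u_{r,\sigma}(\psi)$ be the MMSE of $A_0$ given the noisy samples in the open interval $(-r,r)$. Both $u_{r,\sigma}$ and $u$ are infima over bounded Lipschitz estimators of finitely many samples. Since $X$ is mean-square continuous, $u_{r,\sigma}$ is upper semicontinuous. It decreases to $u$ as $r\to\infty$ and $\sigma\to0$.

Averaging along the orbit gives $\mathrm{mmse}_{\psi_0}(\sigma)\le\int u_{r,\sigma}\,d\lambda$, which proves the first claim. The second follows from Birkhoff's theorem, because the error in estimating $A_n$ is at least $u(\psi-n\alpha)$. ∎

## Appendix D: Proof of Theorem 2

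### A. Parts (a) and (c)

Let $\mathcal T$ be an IID random set of density $p>0$, independent of everything else. Choose $p$ so small that $\gamma+p<\rho$, and that $4B/(\rho-\gamma-p)$ and $4B/(\rho-\gamma)$ have the same integer part. Apply Theorem 1 to the regular set $\mathcal S\cup\mathcal T$.

For irrational $\alpha$ we have $\lambda(\mathcal J)=0$. For rational $\alpha$, this holds once the orbits meeting $\mathcal J$ are excluded. In either case, $\mathcal S\cup\mathcal T$, $\mathcal S$ and $\emptyset$ are admissible.

Let $\psi\sim\lambda$ be independent of $(V,U)$. Let $(V',U')$ be a conditionally independent copy of $(V,U)$ given $(\psi,Y)$, with symbols $A'$ and active set $\mathcal S'$. Time shifts preserve $\sigma(\psi,Y)$, so the process $(\psi-n\alpha,V_n,U_n,V'_n,U'_n)$ is stationary. By (7), the difference $C=A-A'$ satisfies
$$\mathbb E\|\mathsf P_\psi C^{(N)}\|^2=o(N). \tag{10}$$

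**Step 1: The active sets agree.** Suppose that $\delta=\Pr(0\in\mathcal S\setminus\mathcal S')>0$. Let $I=(\mathcal S\cup\mathcal S')\cap[0,N)$. Let $E_0\subset\mathbb R^I$ be spanned by the eigenvectors of $\mathsf M_I$ with eigenvalues above $\varepsilon$. Let $E$ consist of the vectors of $E_0$ that vanish on $\mathcal S'$.

Apply Lemma 2 to the admissible set $\mathcal S'\cup\mathcal T$ and its subset $I\cap(\mathcal S'\cup\mathcal T)$. By eigenvalue interlacing,
$$\dim E\ge\dim E_0-|\mathcal S'\cap[0,N)|\ge|\mathcal T\cap(\mathcal S\setminus\mathcal S')\cap[0,N)|-2\sum_{n=0}^{N-1}m_\varepsilon[n].$$
For a sufficiently small fixed $\varepsilon$, the right side has mean at least $p\delta N/2$. Hence, with $c=p\delta/4$,
$$\Pr(\dim E\ge cN)\ge c. \tag{11}$$

There is a linear map of norm at most $\varepsilon^{-1/2}$ that sends $\mathsf P_\psi x$ to $\mathrm{Proj}_Ex$ for every $x\in\mathbb R^I$. Outside $I$, the entries of $C^{(N)}$ are determined by the labels. On $\mathcal S\setminus\mathcal S'$, which supports $E$, we have $C_n=U_n-V'_n$. Consequently
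$$\|\mathrm{Proj}_EU^{(N)}-y\|^2\le\varepsilon^{-1}\|\mathsf P_\psi C^{(N)}\|^2, \tag{12}$$
where both $E$ and $y\in E$ are functions of $(\psi,V^{(N)},V'^{(N)})$.

For each $\psi$ there are at most $(|\mathcal A|+1)^{2N}$ possible pairs $(E,y)$, and $U$ is independent of $\psi$. Lemma 4 and a union bound give an $s>0$ with
$$\Pr\big(\dim E\ge cN,\ \|\mathrm{Proj}_EU^{(N)}-y\|^2\le N/s\big)\to0.$$
This contradicts (10)–(12). Thus $\delta=0$, and by symmetry $\mathcal S=\mathcal S'$.

**Step 2: The labels agree.** Now $C_n\in\mathcal A-\mathcal A$ outside $\mathcal S$, so Lemma 3 gives
$$H(V'^{(N)}\mid\psi,V^{(N)})=o(N).$$
Since $U$ is independent of $(\psi,V)$, Lemma 5 applies to any finite quantization of $U$ and the process $(\psi-n\alpha,V_n,V'_n)$. So $U$ is independent of $(\psi,V,V')$. By symmetry, so is $U'$.

Put $a(x)=x$ on $\mathcal A$ and $a(*)=\mathbb E\,U_0$. Then
$$\bar C_n:=\mathbb E[C_n\mid\psi,V,V']=a(V_n)-a(V'_n).$$
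This process is finite-valued, and it satisfies (10) by Jensen's inequality. Lemma 3, applied with the empty set, gives $H(\bar C^{(N)}\mid\psi)=o(N)$.

Since $V$ is independent of $\psi$, Lemma 5 shows that $\bar C$ is independent of $V$. Likewise it is independent of $V'$. Therefore
$$\mathbb E\,\bar C_0^2=\mathbb E\,\bar C_0\cdot\big(\mathbb E\,a(V_0)-\mathbb E\,a(V'_0)\big)=0.$$
Together with $\mathcal S=\mathcal S'$, this gives $V=V'$.

**Step 3: The symbols agree.** Now $C$ is supported in $\mathcal S$, where it equals $U-U'$. Let $F$ be spanned by the eigenvectors of $\mathsf M_{\mathcal S\cap[0,N)}$ with eigenvalues at most $\varepsilon$. Then
$$\|C^{(N)}\|^2\le\varepsilon^{-1}\|\mathsf P_\psi C^{(N)}\|^2+\|\mathrm{Proj}_FC^{(N)}\|^2.$$
Each of $U$ and $U'$ is independent of $F$. After centering both, the last term has mean at most $4v\,\mathbb E\dim F$. Lemma 2, (9) and (10) give $\mathbb E\,C_0^2\le8v\mu(\varepsilon)$, so $C_0=0$.

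Since $\mathbb E\,C_0^2=2\bar u$, we get $\bar u=0$. The samples thus determine all the symbols for $\lambda$-almost every $\psi$. For rational $\alpha$, this means every point of the orbit.

**Step 4: Compression.** Lemma 6 gives $\lim_{\sigma\to0}\mathrm{mmse}_{\psi_0}(\sigma)=0$, and hence $\mathrm{mmse}_{\psi_0}(0)=0$. The map $b\mapsto\sum_nb_ng(\cdot-n)$ is bounded from $\ell^2$ to $L^2$. By (8), the samples in $[0,N)$ therefore give an estimate $\tilde X$ with $\mathbb E\|X-\tilde X\|^2_{L^2[0,N)}=o(N)$.

Given any analog codebook, let the encoder choose the codeword nearest to $\tilde X$. Its distance from $X$ exceeds the best possible distance by at most $2\|X-\tilde X\|$. Hence $R^{\rm adx}_{\psi_0}(D)\le R^{\rm an}(D)$. ∎

### B. Part (b)

Fix $\psi$ and $\sigma>0$, and let $I=\mathcal S\cap[0,N)$. Reveal $V$ and all amplitudes outside $I$, which can only reduce the MMSE. The observation becomes $\mathsf HU_I$ plus noise, where $\mathsf H^{\sf T}\mathsf H\le\mathsf M_I$. Let $\kappa_i$ be the eigenvalues of $\mathsf H^{\sf T}\mathsf H$.

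Condition on $V$. The mutual information between $U_I$ and the observation is at most $\frac12\sum_i\log(1+v\kappa_i/\sigma^2)$. The error $Z$ of the conditional mean satisfies $\mathbb E\|\mathsf HZ\|^2\le\sigma^2|I|$, because projecting the observation onto the range of $\mathsf H$ already achieves this bound.

For $0<\theta\le v/2$, bound the differential entropy of $Z$ by its cross-entropy with the Gaussian law of inverse covariance $\mathsf I/\theta+\mathsf H^{\sf T}\mathsf H/\sigma^2$. This yields
$$|I|\,h(\nu)\le\frac12\sum_i\log\frac{1+v\kappa_i/\sigma^2}{1/\theta+\kappa_i/\sigma^2}+\frac{|I|}2\log2\pi+\frac1{2\ln2}\Big(\frac{\mathbb E\|Z\|^2}\theta+|I|\Big).$$
Each ratio is at most $v$, and is at most $2\theta$ when $\kappa_i\le\sigma^2/v$. By Lemma 1, the latter holds for at least $|I|-(\rho+o(1))N$ indices. Averaging over $V$ gives
$$(\gamma-\rho)\log\frac v{2\theta}\le K_\nu+\frac{\mathrm{mmse}_\psi(\sigma)}{\theta\ln2},$$
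where $K_\nu$ depends only on $\nu$. A small fixed $\theta$ gives $\mathrm{mmse}_\psi(\sigma)\ge c>0$, uniformly in $\psi$ and $\sigma$. Lemma 6 then gives $\bar u\ge c$, and hence $\mathrm{mmse}_\psi(0)\ge c$ for almost every $\psi$.

Finally, if $\sum_l|\hat g(f+l)|^2\ge c_g>0$, then $\|\sum_nb_ng(\cdot-n)\|^2\ge c_g\|b\|^2$. By (8), achieving waveform distortion $D$ would give $\mathrm{mmse}_\psi(0)\le D/c_g$. So no $D<c\,c_g$ is achievable. ∎

## Appendix E: Proof of Theorem 3

For a block of $l$ samples, take $N=\lceil l/\alpha\rceil$. By (7), we may encode $\mathsf P_\psi A^{(N)}$ in place of the samples, with total distortion $\alpha DN$ up to an arbitrarily small multiple of $N$.

**Upper bounds.** By the ergodic theorem, $\|A^{(N)}\|^2/N$ converges in $L^1$. So using the zero codeword on an event of vanishing probability costs $o(N)$ distortion.

First quantize the active amplitudes with a step $\delta$ that is a small constant multiple of $\sqrt D$. The labels and the quantized amplitudes form an ergodic process with one-letter entropy at most
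$$H_1=\log(|\mathcal A|+1)+\gamma H(\lfloor U_0/\delta\rfloor).$$
Hence $2^{N(H_1+1)}$ strings carry probability tending to one. Since $\mathsf P_\psi$ is bounded, $\alpha R_\psi(D)\le H_1+1$. This gives the bound $\gamma d$.

Next put $K=\mathbb E A_0^2+1$, so that $\|A^{(N)}\|^2\le KN$ with probability tending to one. Discard the eigenvectors of $\mathsf M_{[0,N)}$ with eigenvalues at most $\alpha D/(4K)$. This costs at most $\alpha DN/4$, and by Lemma 1 at most $(\rho+o(1))N$ dimensions remain. The ball of radius $\sqrt{KN}$ in these dimensions has a $\delta\sqrt N$-net with at most $(1+2\sqrt K/\delta)^{(\rho+o(1))N}$ points. This gives the bound $\rho$.

**Lower bound.** We may assume $\min\{\gamma,\rho\}>0$. Thin $\mathcal S$ independently to a set $\mathcal S_0$ of density $\gamma_0<\min\{\gamma,\rho\}$. This set is regular, so it is admissible by Theorem 1.

Let $I=\mathcal S_0\cap[0,N)$, and let $\mathcal G$ consist of $V$, $\mathcal S_0$ and the amplitudes outside $I$. Given $\mathcal G$, the entries of $U_I$ are IID. Let $F\subset\mathbb R^I$ be spanned by the eigenvectors of $\mathsf M_I$ with eigenvalues at most $\varepsilon$. By Lemma 2 and (9),
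$$\mathbb E\dim F\le(2\mu(\varepsilon)+o(1))N.$$

Consider a code with $M$ codewords and total distortion at most $2\alpha DN$, and put $\delta=\sqrt D<1$. The codeword and $\mathcal G$ give an estimate of $\mathrm{Proj}_{F^\perp}U_I$ with mean squared error at most $2\alpha\delta^2N/\varepsilon$.

In addition, describe the centered coordinates of $U_I$ in an orthonormal basis of $F$, quantized with step $\delta$. Each coordinate has variance $v$, so this description has conditional entropy at most $\mathbb E\dim F\cdot\log(1/\delta)+O(N)$.

Together, these data give an estimate $\hat U_I$ with $\mathbb E\|U_I-\hat U_I\|^2=O_\varepsilon(\delta^2N)$. The integer vector $\lfloor U_I/\delta\rfloor-\lfloor\hat U_I/\delta\rfloor$ then has second moment $O_\varepsilon(N)$, and hence entropy $O_\varepsilon(N)$. All implied constants are independent of $\delta$. Therefore
$$\gamma_0N\,H(\lfloor U_0/\delta\rfloor)=H(\lfloor U_I/\delta\rfloor\mid\mathcal G)\le\log M+(2\mu(\varepsilon)+o(1))N\log\frac1\delta+O_\varepsilon(N).$$
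Divide by $N\log(1/\delta)$. Let $N\to\infty$, then $D\to0$, then $\varepsilon\to0$, and finally $\gamma_0\uparrow\min\{\gamma,\rho\}$. This gives the bound $d\min\{\gamma,\rho\}$. ∎
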